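\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cond}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{\bf Distributed Stochastic Optimization under Imperfect Information:\\ Exact Conditions on the Two Stepsizes}
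\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that minimize a sum of merely convex functions over an intersection of private constraint sets, while learning a parameter of these functions by stochastic gradient steps. Kannan, Nedi\'c and Shanbhag proved that the decisions converge almost surely to a common solution if the optimization stepsize $\alpha_k$ decays sufficiently faster than the learning stepsize $\gamma_k$. For the same algorithm, we determine exactly which pairs of nonsummable, square-summable stepsize sequences guarantee this conclusion. The sequences need not be monotone, and the objectives may be nonsmooth in the decision variable. The answer depends on the order $s\in(0,2]$ of regularity of the model in the parameter. For the usual learning stepsizes, the necessary and sufficient condition is $\sum_k\alpha_k\gamma_k^{s/2}<\infty$. The earlier assumptions correspond to $s=1$, where learning may already run on the slower time scale. For $s=2$, which covers smooth models whose true parameter is an interior point, the two stepsizes can be chosen independently, even when the stepsize-weighted learning errors are not summable. Whenever the condition fails, we construct a problem with a linear objective on which the decisions almost surely have no limit.
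\end{abstract}

\section{Introduction}
Networked agents often have to minimize a total cost whose model contains parameters that are still being estimated. A natural response is to run the estimator alongside a distributed optimization method and to use the latest estimate at every iteration. Such a scheme has two stepsize sequences, $\{\alpha_k\}$ for optimization and $\{\gamma_k\}$ for learning. This paper determines how they must be related for the agents to settle on one optimal decision.

Distributed gradient methods go back to Tsitsiklis, Bertsekas and Athans~\cite{TBA}. The consensus-based subgradient method of~\cite{NO} was extended to agent-specific constraint sets in~\cite{NOP} and to noisy subgradients in~\cite{RNV}. The interior-point condition of~\cite{NOP} was later replaced by linear regularity of the sets~\cite{LN,MA}. No parameter is learned in these papers.

Simultaneous stochastic learning and optimization was analyzed by Jiang and Shanbhag~\cite{JS} for one agent, and by Kannan, Nedi\'c and Shanbhag~\cite{KNS} for a time-varying network. For merely convex objectives, the main result of the latter paper \cite[Proposition~2]{KNS} gives almost sure convergence to a common solution when $\sum_k\alpha_k=\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$, and
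\begin{equation}\label{eq:old}
\sum_{k}\alpha_k^{2-\tau}<\infty,\qquad \alpha_k^\tau/\gamma_k\to0\qquad\text{for some }\tau\in(0,2).
\end{equation}
Essentially the same condition appears in \cite[Theorem~1]{JS}. Subsequent work on misspecification includes rates for strongly convex distributed problems~\cite{YL} and ergodic rates for variational inequalities with deterministic learning~\cite{DAHJ}. In two-time-scale stochastic approximation with a nonexpansive slow map, Chandak~\cite{Cha} proves convergence to the set of fixed points for polynomial square-summable stepsizes with $\alpha_k^2\le\gamma_k^3$ (in our notation), and residual rates and bias corrections are studied in~\cite{SA}. In that model the fast iteration may also depend on the slow one. Smoothness is known to reduce the effect of estimation errors near an isolated stable equilibrium~\cite{PJ,MP}. We know of no corresponding result for projected nonsmooth iterations with a continuum of solutions, and of no necessary condition in place of~\eqref{eq:old}.

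We give a condition $\Cond(s)$, expressed by explicit series in the stepsizes, that is sufficient (Proposition~\ref{prop:x}) and necessary (Proposition~\ref{prop:nec}) for convergence on all problems having regularity of order $s\in(0,2]$ in the parameter. It applies to arbitrary nonsummable, square-summable sequences. For $\gamma_k\asymp k^{-a_1}$ and $\alpha_k\asymp k^{-a_2}$ with $a_1,a_2\in(\frac12,1)$, the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Result & Dependence on the parameter & Condition\\
\hline
\cite{KNS}, sufficient & Lipschitz & $a_2>(1+a_1)/2$\\
This paper, exact & Lipschitz ($s=1$) & $a_2>1-a_1/2$\\
This paper, exact & order $s$ & $a_2>1-sa_1/2$\\
This paper, exact & order $2$ & none\\
\hline
\end{tabular}
\end{center}
For $s\le1$, sufficiency follows the familiar argument for errors that are summable against the stepsizes (cf.~\cite{RS,RNV}). Our main contributions are sufficiency for $s>1$, where the errors need not be summable, and necessity for every $s$.

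Section~\ref{sec:problem} states the problem, and Section~\ref{sec:assump} gives the algorithm and assumptions. One-step relations are derived in Section~\ref{sec:basic}. Section~\ref{sec:conv} proves convergence and its converse, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Problem Formulation and Motivation}\label{sec:problem}
Each agent $i\in\mathcal N=\{1,\dots,m\}$ holds a set $X_i\subset\R^n$ and a cost $f_i(x,\theta)=\E[\varphi_i(x,\theta,\xi)]$. All agents can sample gradients of a learning metric $h(\theta)=\E[g(\theta,\chi)]$ on $\Theta\subseteq\R^p$. They seek
\begin{equation}\label{eq:prob}
x^*\in X^*:=\argmin_{x\in X}f(x),\qquad
f(x):=\sum_{i=1}^m f_i(x,\theta^*),\qquad X:=\bigcap_{i=1}^mX_i,\qquad
\theta^*:=\argmin_{\theta\in\Theta}h(\theta).
\end{equation}
We write $f^*$ for the optimal value and $\bar X$ for the convex hull of $\bigcup_iX_i$.

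\smallskip\noindent{\bf Why the stepsizes interact:} If $X^*$ is not a singleton, the objective exerts no restoring force along $X^*$. Learning errors can then accumulate and move the decisions back and forth forever, although the errors tend to zero.

\smallskip\noindent{\bf The cost of separating the time scales:} Condition~\eqref{eq:old} prevents this by slowing the optimization. It implies $\sum_k\alpha_k^2/\gamma_k<\infty$. Since $\sum_k\gamma_k^2<\infty$, two applications of the Cauchy--Schwarz inequality give $\sum_{k<K}\alpha_k=O(K^{1/4})$. This excludes the stepsizes close to $k^{-1/2}$ that one would use on a correctly specified problem.

\section{Assumptions and Algorithm}\label{sec:assump}
We study the algorithm of~\cite{KNS}, with subgradients allowed in place of gradients. Starting from $x_i^0\in X_i$ and $\theta_i^0\in\Theta$, agent $i$ computes
\begin{align}
v_i^k&=\textstyle\sum_{j=1}^m a_i^{j,k}x_j^k,\label{eq:v}\\
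x_i^{k+1}&=\Pi_{X_i}\big(v_i^k-\alpha_k(d_i^k+w_i^k)\big),\qquad d_i^k\in\partial_xf_i(v_i^k,\theta_i^k),\label{eq:x}\\
\theta_i^{k+1}&=\Pi_\Theta\big(\theta_i^k-\gamma_k(\nabla h(\theta_i^k)+\beta_i^k)\big).\label{eq:th}
\end{align}
Here $\Pi$ denotes Euclidean projection, and $w_i^k,\beta_i^k$ are sampling errors. The positive stepsizes and the nonnegative matrices $A(k)=[a_i^{j,k}]$ are deterministic. The graph $\mathcal G^k$ has an arc from $j$ to $i$ when $a_i^{j,k}>0$.

\begin{assumption}[Graphs and weights]\label{as:graph}
Every $A(k)$ is doubly stochastic with positive diagonal, and its positive entries are at least a fixed $\eta>0$. For some $B\ge1$, the union of any $B$ consecutive graphs $\mathcal G^k$ is strongly connected.
\end{assumption}

Let $\{\F_k\}$ be a filtration such that $x_i^k,\theta_i^k,d_i^k$ are $\F_k$-measurable and $w_i^k,\beta_i^k$ are $\F_{k+1}$-measurable. We write $\E_k=\E[\,\cdot\mid\F_k]$.

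\begin{assumption}[Sampling errors]\label{as:noise}
For all $i$ and $k$, we have $\E_kw_i^k=0$, $\E_k\beta_i^k=0$, $\E_k\|w_i^k\|^2\le\nu^2$, $\E_k\|\beta_i^k\|^2\le\nu^2$, and $\E\|\theta_i^0\|^2<\infty$.
\end{assumption}

\begin{assumption}[Constraint sets]\label{as:sets}
The sets $X_i$ are convex and compact, $X\neq\emptyset$, and there is $\Lambda$ such that $\dist(y,X)\le\Lambda\max_i\dist(y,X_i)$ for all $y\in\bar X$.
\end{assumption}
This inequality holds if $X$ has an interior point, as assumed in~\cite{KNS}. It also holds if the sets are polyhedral or identical; see~\cite{BB}.

\begin{assumption}[Learning metric]\label{as:h}
The set $\Theta$ is closed and convex. On $\Theta$, the function $h$ is strongly convex with constant $\kappa>0$, and $\nabla h$ is Lipschitz with constant $R$.
\end{assumption}

\begin{assumption}[Regularity of order $s$, where $0<s\le2$]\label{as:reg}
Each $f_i(\cdot,\theta)$, $\theta\in\Theta$, is finite and convex on $\R^n$. There are constants $G,L$ and $\rho\in(0,1]$ such that the following hold for all $i$, all $x\in\bar X$, and all $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\rho$.

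\noindent(a) Every element of $\partial_xf_i(x,\theta)$ has norm at most $G$.

\noindent(b) For a function $\omega_i:\Theta\to\R$ and a Lipschitz map $b_i:\bar X\to\R^p$, with $b_i=0$ if $s\le1$,
\[
\big|f_i(x,\theta)-f_i(x,\theta^*)-\omega_i(\theta)-\ip{b_i(x)}{\theta-\theta^*}\big|\le L\|\theta-\theta^*\|^s .
\]
(c) If $s>1$, then $\theta^*\in\operatorname{int}\Theta$ and $\|\nabla h(\theta)-H(\theta-\theta^*)\|\le L\|\theta-\theta^*\|^s$ for a symmetric matrix $H$.
\end{assumption}

In~\cite{KNS}, $\nabla_xf_i(x,\cdot)$ is assumed Lipschitz, uniformly in $x$. (This is stated there for $x\in X_i$ and used at the points $v_i^k$, so we read it on $\bar X$.) Integration along segments then gives Assumption~\ref{as:reg} with $s=1$ and $\omega_i(\theta)=f_i(\bar x,\theta)-f_i(\bar x,\theta^*)$, for any fixed $\bar x\in\bar X$.

The assumption holds with $s=2$ when $\theta^*$ is interior and $f_i$ and $\nabla h$ are twice continuously differentiable. Smoothness in $x$ is not needed, however. Parts (a) and (b) hold with $s=2$ for any finite convex cost plus a combination of finite convex functions with unknown nonnegative coefficients.

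\section{Basic properties of the algorithm}\label{sec:basic}
Assumptions~\ref{as:graph}--\ref{as:reg} hold throughout this section. Bold letters denote vectors stacked over the agents. We put
\[
e_i^k=\theta_i^k-\theta^*,\qquad \Omega_k=\{\|\be^k\|\le\rho\}\in\F_k,\qquad \bA_k=A(k)\otimes I_n .
\]
For $\bu=(u_1,\dots,u_m)\in\bar X^m$, let $F(\bu)=\sum_if_i(u_i,\theta^*)$ and $\bb(\bu)=(b_1(u_1),\dots,b_m(u_m))$. Each $f_i(\cdot,\theta^*)$ is $G$-Lipschitz on $\bar X$. The letter $C$ denotes deterministic constants that do not depend on $k$ and may change from line to line.

\subsection{Iterate Relations}
The first relation is \cite[Lemma~3]{KNS}.
\begin{lemma}\label{lem:theta}
For all $k$, $\ \E_k\|\be^{k+1}\|^2\le(1-2\kappa\gamma_k+R^2\gamma_k^2)\|\be^k\|^2+m\nu^2\gamma_k^2$.
\end{lemma}
\begin{proof}
Since $\theta^*=\Pi_\Theta(\theta^*-\gamma_k\nabla h(\theta^*))$, we have $\|e_i^{k+1}\|\le\|e_i^k-\gamma_k(\nabla h(\theta_i^k)-\nabla h(\theta^*))-\gamma_k\beta_i^k\|$. Square this, apply Assumptions~\ref{as:noise} and~\ref{as:h}, and sum over $i$.
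\end{proof}

For the decisions, we keep the term that is linear in the learning error together with its sign. The subgradient inequality and Assumption~\ref{as:reg}(b) give, on $\Omega_k$ and for all $\bu\in\bar X^m$,
\begin{equation}\label{eq:subg}
\ip{\bd^k}{\bv^k-\bu}\ge F(\bv^k)-F(\bu)+\ip{\bb(\bv^k)-\bb(\bu)}{\be^k}-2mL\|\be^k\|^s.
\end{equation}
Define
\[
y^k=\frac1m\sum_ix_i^k,\qquad z^k=\Pi_X(y^k),\qquad c_k=\Big(\sum_i\|x_i^k-y^k\|^2\Big)^{1/2}.
\]
As $x_i^k\in X_i$, Assumption~\ref{as:sets} yields $\|y^k-z^k\|\le\Lambda c_k$. Hence
\begin{equation}\label{eq:close}
\|x_i^k-z^k\|\le(1+\Lambda)c_k,\qquad \|v_i^k-z^k\|\le(1+\Lambda)c_k .
\end{equation}

\begin{lemma}\label{lem:x}
There are $\epsilon>0$ and an adapted sequence $0\le N_k\le Cc_k^2$ such that, for every $x\in X$, the quantity $V_k(x)=\sum_i\|x_i^k-x\|^2+N_k$ satisfies on $\Omega_k$
\begin{align*}
\E_kV_{k+1}(x)\le{}&V_k(x)-\epsilon c_k^2-2\alpha_k\big(f(z^k)-f(x)\big)\\
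&-2\alpha_k\ip{\bb(\bv^k)-\bb(x,\dots,x)}{\be^k}+C\big(\alpha_k^2+\alpha_k\|\be^k\|^s\big).
\end{align*}
\end{lemma}
\begin{proof}
Let $\bx=(x,\dots,x)$, $\bp^k=\bx^{k+1}-\bv^k$ and $\tilde\bd^k=\bd^k+\bw^k$. The projection inequality gives
\begin{align}
\|\bx^{k+1}-\bx\|^2&\le\|\bv^k-\alpha_k\tilde\bd^k-\bx\|^2-\|\bp^k+\alpha_k\tilde\bd^k\|^2\notag\\
&\le\|\bx^k-\bx\|^2-2\alpha_k\ip{\tilde\bd^k}{\bv^k-\bx}-\tfrac12\|\bp^k\|^2+2\alpha_k^2\|\tilde\bd^k\|^2,\label{eq:proj}
\end{align}
where we also used $\|\bv^k-\bx\|\le\|\bx^k-\bx\|$, a consequence of double stochasticity.

Let $J$ be the orthogonal projector that subtracts the mean over the agents. It commutes with every $\bA_k$, and $c_k=\|J\bx^k\|$. Under Assumption~\ref{as:graph}, there is $\bar\eta\in(0,1)$ such that all entries of $A(\ell-1)\cdots A(k)$ are within $C\bar\eta^{\ell-k}$ of $1/m$ for $\ell\ge k$; see~\cite{NO} and \cite[Lemma~3.2]{RNV}. With empty products equal to the identity, the seminorms defined by
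\[
|\bu|_k^2=\sum_{\ell\ge k}\|J\bA_{\ell-1}\cdots\bA_k\bu\|^2
\]
therefore satisfy $|\bu|_k^2\le M\|J\bu\|^2$ for some $M\ge1$. Also $|\bv^k|_{k+1}^2=|\bx^k|_k^2-c_k^2$. Thus
\begin{equation}\label{eq:cons}
|\bx^{k+1}|_{k+1}^2\le|\bx^k|_k^2-c_k^2+2Mc_k\|\bp^k\|+M\|\bp^k\|^2
\le|\bx^k|_k^2-\tfrac12c_k^2+3M^2\|\bp^k\|^2 .
\end{equation}
Set $N_k=|\bx^k|_k^2/(6M^2)$. Divide \eqref{eq:cons} by $6M^2$ and add it to \eqref{eq:proj}. The terms in $\bp^k$ cancel, so on $\Omega_k$,
\[
\E_kV_{k+1}(x)\le V_k(x)-\frac{c_k^2}{12M^2}-2\alpha_k\ip{\bd^k}{\bv^k-\bx}+C\alpha_k^2 .
\]
Now apply \eqref{eq:subg} with $\bu=\bx$. By \eqref{eq:close}, $F(\bv^k)\ge f(z^k)-mG(1+\Lambda)c_k$. Since $2mG(1+\Lambda)\alpha_kc_k\le c_k^2/(24M^2)+C\alpha_k^2$, the claim follows with $\epsilon=1/(24M^2)$.
\end{proof}

\subsection{Comparison with a Correctly Specified Scheme}
We shall predict the future iterates by a deterministic method that knows $\theta^*$. This method is used only in the analysis. For $\bu\in\bar X^m$, define
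\[
\operatorname{prox}_k(\bu)=\argmin_{\bp\in\bar X^m}\Big\{F(\bp)+\frac{\|\bp-\bu\|^2}{2\alpha_k}\Big\},\qquad
T_k(\bu)=\bA_{k+1}\,\Pi_{X_1\times\dots\times X_m}\big(\operatorname{prox}_k(\bu)\big).
\]
The map $T_k$ sends $\bar X^m$ into itself. It is nonexpansive, being a composition of nonexpansive maps.

\begin{lemma}\label{lem:comp}
For every $\F_k$-measurable $\bu\in\bar X^m$, we have on $\Omega_k$
\[
\E_k\|\bv^{k+1}-T_k(\bu)\|^2\le\|\bv^k-\bu\|^2+C\alpha_k\|\be^k\|\,\|\bv^k-\bu\|+C\big(\alpha_k^2+\alpha_k\|\be^k\|^s\big).
\]
\end{lemma}
\begin{proof}
Let $\bp=\operatorname{prox}_k(\bu)$. Strong convexity of the proximal objective gives
\begin{equation}\label{eq:three}
\|\bv-\bp\|^2+\|\bp-\bu\|^2\le\|\bv-\bu\|^2+2\alpha_k\big(F(\bv)-F(\bp)\big)\qquad\text{for all }\bv\in\bar X^m.
\end{equation}
Taking $\bv=\bu$ shows that $\|\bp-\bu\|\le\sqrt m\,G\alpha_k$. Projection and averaging are nonexpansive, so on $\Omega_k$,
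\[
\E_k\|\bv^{k+1}-T_k(\bu)\|^2\le\E_k\|\bv^k-\alpha_k(\bd^k+\bw^k)-\bp\|^2
\le\|\bv^k-\bp\|^2-2\alpha_k\ip{\bd^k}{\bv^k-\bp}+C\alpha_k^2 .
\]
Bound the first term on the right by \eqref{eq:three} with $\bv=\bv^k$, and the second by \eqref{eq:subg}. The values of $F$ cancel. It remains to note that
$|\ip{\bb(\bv^k)-\bb(\bp)}{\be^k}|\le C\|\be^k\|(\|\bv^k-\bu\|+\alpha_k)$ and that $\|\be^k\|\le1$ on $\Omega_k$.
\end{proof}

\section{Almost sure convergence}\label{sec:conv}
\subsection{Stepsize Conditions}
The following standing requirement treats the two sequences separately.
\begin{assumption}[Stepsize sequences]\label{as:step}
We have $\sum_k\alpha_k=\sum_k\gamma_k=\infty$, $\ \sum_k(\alpha_k^2+\gamma_k^2)<\infty$, and $\kappa\gamma_k\le\frac12$ for all $k$.
\end{assumption}
The last inequality is a normalization. It holds from some iteration on, and Lemma~\ref{lem:theta} preserves finite second moments, so the convergence results can be applied by counting from that iteration.

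Let $q_k=1-\kappa\gamma_k\in[\frac12,1)$ and $P_{k,\ell}=\prod_{j=k}^{\ell-1}q_j$. Define
\begin{equation}\label{eq:def}
r_0=\frac1\kappa,\qquad r_{k+1}=\sqrt{q_k^2r_k^2+\gamma_k^2},\qquad
S_k=\sum_{\ell\ge k}\alpha_\ell P_{k,\ell},\qquad \mu_k=\gamma_kS_{k+1}.
\end{equation}
Here $r_k$ measures the learning error at time $k$, and $\mu_k$ measures the total effect of the $k$th learning sample on all later decisions. Since
\begin{equation}\label{eq:S}
S_k=\alpha_k+q_kS_{k+1},
\end{equation}
the $S_k$ are either all finite or all infinite. Consider the conditions
\[
\text{(C1)}\ \ \sum_k\alpha_kr_k^s<\infty,\qquad
\text{(C2)}\ \ \sum_k\mu_k^2<\infty,\qquad
\text{(C3)}\ \ \sum_k\mu_kr_k^s<\infty .
\]
{\bf Condition $\Cond(s)$} means (C1) if $0<s\le1$, and all of (C1)--(C3) if $1<s\le2$. It involves only $s$, $\kappa$ and the stepsizes, and it usually simplifies.

\begin{lemma}\label{lem:steps}
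Let Assumption~\ref{as:step} hold.

\noindent(a) Condition \eqref{eq:old} implies $\Cond(1)$.

\noindent(b) Condition $\Cond(2)$ is equivalent to {\rm(C2)}.

\noindent(c) Suppose that $\{\gamma_k\}$ is nonincreasing and $\limsup_k(\gamma_{k+1}^{-1}-\gamma_k^{-1})<2\kappa$. Then, for every $s\in(0,2]$, condition $\Cond(s)$ is equivalent to $\sum_k\alpha_k\gamma_k^{s/2}<\infty$. In particular, $\Cond(2)$ holds automatically.
\end{lemma}
\begin{proof}
(a) Summing $r_{k+1}^2\le(1-\kappa\gamma_k)r_k^2+\gamma_k^2$ gives $\sum_k\gamma_kr_k^2<\infty$. Now use $2\alpha_kr_k\le\alpha_k^{2-\tau}+\alpha_k^\tau r_k^2$.

(b) Under (C2), the $S_k$ are finite and $\sum_k\gamma_k\mu_k<\infty$. By \eqref{eq:def} and \eqref{eq:S},
\[
S_{k+1}r_{k+1}^2=S_kr_k^2-(\alpha_k+\kappa q_k\mu_k)r_k^2+\gamma_k\mu_k .
\]
Summation gives (C1) and (C3) with $s=2$.

(c) The ratio $t_k=r_k^2/\gamma_k$ obeys $t_{k+1}=(\gamma_k/\gamma_{k+1})(q_k^2t_k+\gamma_k)$. Hence, for some $\epsilon>0$ and all large $k$,
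\[
(1-2\kappa\gamma_k)t_k+\gamma_k\le t_{k+1}\le(1-\epsilon\gamma_k)t_k+2\gamma_k .
\]
So $t_k$ is bounded above and away from zero, and (C1) is equivalent to $\sum_k\alpha_k\gamma_k^{s/2}<\infty$. For $s=2$ this series converges by the Cauchy--Schwarz inequality.

Next we show that (C2) holds. Whenever the $S_k$ are finite,
\begin{equation}\label{eq:Sr}
S_{k+1}^2r_{k+1}^2=(S_k-\alpha_k)^2r_k^2+\mu_k^2 .
\end{equation}
Temporarily replace $\alpha_k$ by zero for $k\ge K$, so that $S_k=0$ for $k\ge K$. Summing \eqref{eq:Sr}, and using $r_k^2\le C\gamma_k$ and $\gamma_kS_k\le\gamma_k\alpha_k+\mu_k$, we get
\[
\sum_k\mu_k^2\le2\sum_k\alpha_kS_kr_k^2\le C\sum_k\alpha_k(\alpha_k+\mu_k).
\]
Thus $\sum_k\mu_k^2\le C\sum_k\alpha_k^2$ with $C$ independent of $K$. Monotone convergence as $K\to\infty$ gives (C2).

Finally, we derive (C3) from (C1) when $s>1$. The increasing map $t\mapsto q_k^2t+\gamma_k^2$ has the fixed point $\gamma_k/(\kappa(2-\kappa\gamma_k))$, which is nonincreasing in $k$ and at most $r_0^2$. By induction, $r_k^2$ is at least this fixed point, and so $r_k/2\le r_{k+1}\le r_k$. By \eqref{eq:Sr} and (C2), $S_kr_k\le C$. From \eqref{eq:S},
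\[
\kappa\mu_kr_k^s=\alpha_kr_k^s+\big(S_{k+1}r_{k+1}^s-S_kr_k^s\big)+S_{k+1}\big(r_k^s-r_{k+1}^s\big).
\]
The middle terms have bounded partial sums. Since $S_{k+1}\le C/r_k$, the last term is at most $C\int_{r_{k+1}}^{r_k}t^{s-2}\,dt$, which is summable because $s>1$.
\end{proof}

\noindent{\bf Example for the stepsizes:} Let $\gamma_k=\gamma(k+k_0)^{-a_1}$ and $\alpha_k=\alpha(k+k_0)^{-a_2}$, where $a_1,a_2\in(\frac12,1]$, $k_0$ is large, and $2\kappa\gamma>1$ if $a_1=1$. By Lemma~\ref{lem:steps}(c), $\Cond(s)$ holds exactly when $a_2+sa_1/2>1$. Equal exponents are therefore admissible above $2/3$ for $s=1$, and above $1/2$ for $s=2$. In contrast, \eqref{eq:old} reads $2a_2>1+a_1$, which forces $a_2>\max\{a_1,\frac34\}$.

\subsection{Convergence of the Iterates}
We use the Robbins--Siegmund theorem~\cite{RS} and a signed variant with the same proof.
\begin{lemma}\label{lem:RS}
Let $V_k,\delta_k,u_k\ge0$ and $\psi_k$ be adapted, with $\E V_0<\infty$ and
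$\E_kV_{k+1}\le(1+u_k)V_k-\delta_k+\psi_k$ for all $k$. Suppose that either

\noindent(a) $\psi_k\ge0$ and $\sum_k(u_k+\psi_k)<\infty$ almost surely, or

\noindent(b) $u_k=0$ and the series $\sum_k\psi_k$ converges almost surely.

\noindent Then, almost surely, $V_k$ has a finite limit and $\sum_k\delta_k<\infty$.
\end{lemma}
\begin{proof}
Case (a) is in~\cite{RS}. For (b), let $Y_k=V_k+\sum_{j<k}(\delta_j-\psi_j)$. For an integer $a\ge1$, let $K_a$ be the stopping time $\inf\{k:\sum_{j\le k}\psi_j>a\}$. Then $a+Y_{\min(k,K_a)}$ is a nonnegative supermartingale, so it converges. Almost surely $K_a=\infty$ for some $a$. Hence $V_k+\sum_{j<k}\delta_j$ converges, and both conclusions follow.
\end{proof}

\begin{proposition}[Almost sure convergence of $\{\theta_i^k\}$]\label{prop:theta}
Let Assumptions~\ref{as:noise}, \ref{as:h} and~\ref{as:step} hold. Then $\be^k\to0$ almost surely, and $\E\|\be^k\|^2\le Cr_k^2$. If {\rm(C2)} holds, then almost surely
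\begin{equation}\label{eq:Se}
S_k\|\be^k\|\to0\qquad\text{and}\qquad\sum_k\alpha_kS_k\|\be^k\|^2<\infty .
\end{equation}
\end{proposition}
\begin{proof}
Since $q_k\ge\frac12$, Lemma~\ref{lem:theta} gives
\begin{equation}\label{eq:e2}
\E_k\|\be^{k+1}\|^2\le(1+4R^2\gamma_k^2)\,q_k^2\,\|\be^k\|^2+m\nu^2\gamma_k^2 .
\end{equation}
The moment bound follows by induction, as $\prod_k(1+4R^2\gamma_k^2)<\infty$. By Lemma~\ref{lem:RS}(a), $\|\be^k\|^2$ converges and $\sum_k\gamma_k\|\be^k\|^2<\infty$. So $\be^k\to0$, as in \cite[Proposition~1]{KNS}.

Under (C2), put $\lambda_k=\alpha_k/S_k\in(0,1)$ and $W_k=S_k^2\|\be^k\|^2$. By \eqref{eq:S}, $q_kS_{k+1}=(1-\lambda_k)S_k$. Multiplying \eqref{eq:e2} by $S_{k+1}^2$, we obtain
\[
\E_kW_{k+1}\le(1+4R^2\gamma_k^2)W_k-\lambda_kW_k+m\nu^2\mu_k^2 .
\]
Thus $W_k$ converges and $\sum_k\lambda_kW_k<\infty$, which is the second claim in \eqref{eq:Se}. The product $\prod_{j<k}(1-\lambda_j)=P_{0,k}S_k/S_0$ tends to zero, because $P_{0,k}S_k$ is a tail of the series defining $S_0$. Therefore $\sum_k\lambda_k=\infty$, and the limit of $W_k$ is zero.
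\end{proof}

By Jensen's inequality, $\E\|\be^k\|^s\le Cr_k^s$. Consequently, under (C1), the adapted sequence
\begin{equation}\label{eq:pi}
\pi_k:=\alpha_k^2+\alpha_k\|\be^k\|^s+\mathbf 1_{\Omega_k^c}\qquad\text{satisfies}\qquad\sum_k\pi_k<\infty\quad\text{almost surely.}
\end{equation}

The next lemma is the main step. It controls the signed term in Lemma~\ref{lem:x} by a corrector, in the spirit of the Poisson equation method~\cite{BMP}. A direct summation by parts leaves terms of order $\alpha_kS_kr_k$, which are not summable for, say, $\alpha_k=\gamma_k\asymp k^{-0.6}$. We avoid these terms by building the corrector along the trajectories of the maps $T_k$, and by evaluating it at an auxiliary sequence that is pulled toward $\bv^k$ at the rate $\alpha_k/S_k$.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:graph}--\ref{as:step} and $\Cond(s)$ hold with $s>1$. For every deterministic Lipschitz map $\phi:\bar X^m\to\R^{mp}$, the series $\sum_k\alpha_k\ip{\phi(\bv^k)}{\be^k}$ converges almost surely.
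\end{lemma}
\begin{proof}
Strong convexity and Assumption~\ref{as:reg}(c) imply $H\succeq\kappa I$. Choose $k_0$ such that $\gamma_k\|H\|\le1$ for all $k\ge k_0$, and consider only these $k$. The symmetric matrices $Q_k=I-\gamma_k(I_m\otimes H)$ then satisfy $\|Q_k\|\le q_k$.

\smallskip\noindent{\it Step 1: the auxiliary sequence.} With $\lambda_k=\alpha_k/S_k$ and $\bu^{k_0}=\bv^{k_0}$, define
\[
\hat\bu^k=(1-\lambda_k)\bu^k+\lambda_k\bv^k,\qquad \bu^{k+1}=T_k(\hat\bu^k),\qquad \Delta_k=\|\bv^k-\bu^k\| .
\]
The points $\hat\bu^k$ and $\bu^{k+1}$ lie in $\bar X^m$, and both are $\F_k$-measurable. Moreover,
\begin{equation}\label{eq:hat}
\|\bv^k-\hat\bu^k\|=(1-\lambda_k)\Delta_k,\qquad\|\hat\bu^k-\bu^k\|=\lambda_k\Delta_k .
\end{equation}
On $\Omega_k$ we apply Lemma~\ref{lem:comp} to $\hat\bu^k$, and on $\Omega_k^c$ we use the boundedness of $\bar X$. Young's inequality and $\alpha_k^2/\lambda_k=\alpha_kS_k$ then give
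\[
\E_k\Delta_{k+1}^2\le(1-\lambda_k)\Delta_k^2+C\alpha_k\|\be^k\|\Delta_k+C\pi_k
\le\Delta_k^2-\tfrac12\lambda_k\Delta_k^2+C\alpha_kS_k\|\be^k\|^2+C\pi_k .
\]
By \eqref{eq:Se}, \eqref{eq:pi} and Lemma~\ref{lem:RS}(a), $\sum_k\lambda_k\Delta_k^2<\infty$ almost surely. Hence, almost surely,
\begin{equation}\label{eq:cross}
2\sum_k\alpha_k\Delta_k\|\be^k\|\le\sum_k\lambda_k\Delta_k^2+\sum_k\alpha_kS_k\|\be^k\|^2<\infty .
\end{equation}

\noindent{\it Step 2: the corrector.} Define deterministic maps $U_k:\bar X^m\to\R^{mp}$ by
\[
U_k(\bu)=\sum_{\ell\ge k}\alpha_\ell\,Q_k\cdots Q_{\ell-1}\,\phi\big(T_{\ell-1}\circ\dots\circ T_k(\bu)\big).
\]
The map $\phi$ is bounded and Lipschitz, the maps $T_j$ are nonexpansive, and $\|Q_k\cdots Q_{\ell-1}\|\le P_{k,\ell}$. So the series converges, and
\begin{equation}\label{eq:U}
\|U_k(\bu)\|\le CS_k,\qquad\|U_k(\bu)-U_k(\bu')\|\le CS_k\|\bu-\bu'\| .
\end{equation}
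Separating the term $\ell=k$ yields
\begin{equation}\label{eq:poisson}
\alpha_k\phi(\hat\bu^k)=U_k(\hat\bu^k)-Q_kU_{k+1}(\bu^{k+1}).
\end{equation}

\noindent{\it Step 3: summation.} Define $\boldsymbol\zeta^k$ by $\be^{k+1}=Q_k\be^k-\gamma_k\boldsymbol\beta^k+\boldsymbol\zeta^k$. Almost surely, $\theta_i^{k+1}\in\operatorname{int}\Theta$ for all $i$ and all large $k$, and then the projection in \eqref{eq:th} has not moved its argument. Assumption~\ref{as:reg}(c) therefore gives $\|\boldsymbol\zeta^k\|\le C\gamma_k\|\be^k\|^s$ for all large $k$.

Put $Z_k=\ip{U_k(\bu^k)}{\be^k}$. By \eqref{eq:poisson} and the symmetry of $Q_k$,
\begin{align*}
\alpha_k\ip{\phi(\bv^k)}{\be^k}={}&(Z_k-Z_{k+1})-\gamma_k\ip{U_{k+1}(\bu^{k+1})}{\boldsymbol\beta^k}+\ip{U_{k+1}(\bu^{k+1})}{\boldsymbol\zeta^k}\\
&+\alpha_k\ip{\phi(\bv^k)-\phi(\hat\bu^k)}{\be^k}+\ip{U_k(\hat\bu^k)-U_k(\bu^k)}{\be^k}.
\end{align*}
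We check that each of the five terms has an almost surely convergent sum.
\begin{itemize}
\item The first telescopes, and $|Z_k|\le CS_k\|\be^k\|\to0$ by \eqref{eq:Se}.
\item The second is a martingale difference, since $\bu^{k+1}$ is $\F_k$-measurable. Its variance is at most $C\mu_k^2$, which is summable by (C2).
\item The third is eventually at most $C\mu_k\|\be^k\|^s$ in absolute value, and $\E\sum_k\mu_k\|\be^k\|^s<\infty$ by (C3).
\item By \eqref{eq:hat}, \eqref{eq:U} and $S_k\lambda_k=\alpha_k$, the fourth and fifth are at most $C\alpha_k\Delta_k\|\be^k\|$ in absolute value. They are summable by \eqref{eq:cross}.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}[Almost sure convergence of $\{x_i^k\}$]\label{prop:x}
Let $s\in(0,2]$, and let Assumptions~\ref{as:graph}--\ref{as:step} and condition $\Cond(s)$ hold. Then there is a random $z^*\in X^*$ such that the iterates \eqref{eq:v}--\eqref{eq:th} satisfy, almost surely,
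\[
x_i^k\to z^*\quad\text{and}\quad\theta_i^k\to\theta^*\qquad\text{for all }i\in\mathcal N .
\]
Moreover, almost surely,
\begin{equation}\label{eq:sums}
\sum_kc_k^2<\infty\qquad\text{and}\qquad\sum_k\alpha_k\big(f(z^k)-f^*\big)<\infty .
\end{equation}
\end{proposition}
\begin{proof}
The claim about $\theta_i^k$ is in Proposition~\ref{prop:theta}. The set $X^*$ is nonempty by compactness. Fix $x^*\in X^*$ and let $\phi(\bu)=\bb(\bu)-\bb(x^*,\dots,x^*)$. Both $V_k(x^*)$ and
\[
\delta_k=\epsilon c_k^2+2\alpha_k\big(f(z^k)-f^*\big)\ge0
\]
are bounded by a deterministic constant. Thus Lemma~\ref{lem:x} gives, on the whole sample space,
\[
\E_kV_{k+1}(x^*)\le V_k(x^*)-\delta_k+\psi_k,\qquad
\psi_k=C\pi_k-2\alpha_k\ip{\phi(\bv^k)}{\be^k}\mathbf 1_{\Omega_k}.
\]
The series $\sum_k\psi_k$ converges almost surely. For $s\le1$ this follows from \eqref{eq:pi}, since $\phi=0$. For $s>1$ we also use Lemma~\ref{lem:key} and the fact that $\Omega_k$ occurs for all large $k$. Lemma~\ref{lem:RS}(b) now yields \eqref{eq:sums} and the convergence of $V_k(x^*)$.

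In particular $c_k\to0$, so $N_k\to0$ and, by \eqref{eq:close}, $x_i^k-z^k\to0$. Hence $\|z^k-x^*\|$ converges almost surely. Outside one null set this holds for every $x^*$ in a countable dense subset of $X^*$, and then for every $x^*\in X^*$ by the triangle inequality.

Fix a sample path with these properties. Since $\sum_k\alpha_k=\infty$, \eqref{eq:sums} gives $\liminf_kf(z^k)=f^*$. By compactness and continuity, a subsequence of $\{z^k\}$ converges to some $z^*\in X^*$. The convergent sequence $\|z^k-z^*\|$ therefore tends to zero, and $x_i^k\to z^*$ for every $i$.
\end{proof}

\subsection{Necessity of the Stepsize Conditions}
Our examples have one agent, whose index we drop, and $w^k=0$. Giving $m$ agents identical data, initial points and samples reproduces them on any network. Coordinates are written $x_{[j]}$ and $\theta_{[j]}$. Assumption~\ref{as:step} is in force throughout.

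Let $\vartheta^0\sim N(0,r_0^2)$ and $\chi_0,\chi_1,\ldots\sim N(0,1)$ be independent, and set
\begin{equation}\label{eq:gauss}
\vartheta^{k+1}=q_k\vartheta^k-\gamma_k\chi_k .
\end{equation}
This is \eqref{eq:th} for $\Theta=\R$ and $g(\theta,\chi)=\frac\kappa2\theta^2+\chi\theta$. We have $\vartheta^k\sim N(0,r_k^2)$, and $\vartheta^k\to0$ almost surely by Proposition~\ref{prop:theta}. The next fact is a discrete form of Jeulin's lemma~\cite{Jeu}.

\begin{lemma}\label{lem:jeulin}
If $t_k\ge0$ are deterministic and $\sum_kt_kr_k^s=\infty$, then $\sum_kt_k|\vartheta^k|^s=\infty$ almost surely.
\end{lemma}
\begin{proof}
Otherwise, some event $E=\{\sum_kt_k|\vartheta^k|^s\le M\}$ has positive probability. Choose $c>0$ with $\Prob(|\chi_0|<c)\le\Prob(E)/2$. Then $\E[\mathbf 1_E|\vartheta^k|^s]\ge c^sr_k^s\,\Prob(E)/2$ for every $k$. Multiplying by $t_k$ and summing contradicts $M<\infty$.
\end{proof}

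The following lemma turns any nonsummable error of one sign into oscillation. Its zigzag geometry is in the spirit of the counterexamples for central paths and convex optimization methods in~\cite{GGK,BP}.

\begin{lemma}\label{lem:zigzag}
Let $\varepsilon_k\ge0$ be random variables with $\varepsilon_k\to0$ and $\sum_k\alpha_k\varepsilon_k=\infty$ almost surely, and let $\Phi_k(x)=x_{[3]}-\varepsilon_kx_{[2]}$. There is a deterministic compact convex set $X\subset\R^3$ with nonempty interior such that, from any $x^0\in X$, the sequence $x^{k+1}=\Pi_X(x^k-\alpha_k\nabla\Phi_k)$ almost surely accumulates at both $(1,0,0)$ and $(-1,0,0)$.
\end{lemma}
\begin{proof}
Put $t_0=1$. Given $t_{j-1}>0$, the hypotheses let us choose a deterministic finite interval of indices $I_j$, lying after the previous intervals, such that
\begin{equation}\label{eq:good}
\max_{k\in I_j}\varepsilon_k\le t_{j-1}\qquad\text{and}\qquad\sum_{k\in I_j}\alpha_k\varepsilon_k\ge4^j
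\end{equation}
hold with probability at least $1-2^{-j}$. (Choose the left endpoint first, and then the right one.) Next choose $0<t_j\le t_{j-1}/2$ with $t_j\sum_{k\in I_j}\alpha_k\le1$. Let $X$ be the closed convex hull of the points
\[
u_j=\big((-1)^j,\ 2^{-j},\ 2^{-j}t_j\big),\qquad j\ge1 .
\]
Its diameter is at most $3$. It contains the four affinely independent points $(\pm1,0,0)$, $u_1$, $u_2$, so it has nonempty interior.

By the Borel--Cantelli lemma, almost surely \eqref{eq:good} holds for all large $j$. Fix such a $j$ and let $k\in I_j$. The value $\Phi_k(u_i)=2^{-i}(t_i-\varepsilon_k)$ is nonnegative for $i<j$, and at least $-2^{-j-1}\varepsilon_k$ for $i>j$. Also $\Phi_k(u_j)\le t_j-2^{-j}\varepsilon_k$. Hence the inequality
\begin{equation}\label{eq:sharp}
\Phi_k(x)-\Phi_k(u_j)+t_j\ge\tfrac16\,2^{-j}\varepsilon_k\|x-u_j\|
\end{equation}
holds at $x=u_i$ for every $i$, including $i=j$. It defines a closed convex set, so it holds on all of $X$. Since $\|\nabla\Phi_k\|^2\le2$,
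\[
\|x^{k+1}-u_j\|^2\le\|x^k-u_j\|^2-2\alpha_k\big(\Phi_k(x^k)-\Phi_k(u_j)\big)+2\alpha_k^2 .
\]
Summing over $I_j$ and using \eqref{eq:sharp}, we find
\[
\tfrac13\,2^{-j}\sum_{k\in I_j}\alpha_k\varepsilon_k\|x^k-u_j\|\le11+2\sum_k\alpha_k^2 .
\]
By \eqref{eq:good}, $\min_{k\in I_j}\|x^k-u_j\|\le C2^{-j}$. Now let $j\to\infty$ through even and through odd values.
\end{proof}

\begin{proposition}[Exactness of the stepsize condition]\label{prop:nec}
Fix $s\in(0,2]$, $\kappa>0$, and stepsizes satisfying Assumption~\ref{as:step}. The following are equivalent.

\noindent(a) Condition $\Cond(s)$ holds.

\noindent(b) On every instance satisfying Assumptions~\ref{as:graph}--\ref{as:reg} with these $s$ and $\kappa$, the sequences $\{x_i^k\}$ converge almost surely to a common point of $X^*$.

\noindent If (a) fails, there is such an instance on which $\{x^k\}$ almost surely has no limit. It has one agent, $n\le3$, $p\le2$, an objective linear in $x$, and a feasible set with nonempty interior. Its learning noise is i.i.d.\ Gaussian or zero.
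\end{proposition}
\begin{proof}
Proposition~\ref{prop:x} shows that (a) implies (b). If (a) fails, at least one of the four cases below occurs. In each we take $\Theta=\R^p$, and $\theta^*=0$. Except in Case~3, the objective is
\begin{equation}\label{eq:lin}
f_1(x,\theta)=x_{[3]}-\sigma(\theta)\,x_{[2]},
\end{equation}
and $X$ is supplied by Lemma~\ref{lem:zigzag} with $\varepsilon_k=\sigma(\theta^k)$. The learning iterates do not depend on $X$, so this is not circular. The function $\sigma$ is either $|\theta|^s$ or, when $s>1$, linear. Thus Assumption~\ref{as:reg}(a)--(b) holds, and $\varepsilon_k\to0$ almost surely. In these cases it suffices to check that $\varepsilon_k\ge0$ and $\sum_k\alpha_k\varepsilon_k=\infty$ almost surely.

\smallskip\noindent{\it Case 1: {\rm(C1)} fails.} Take $\theta^k=\vartheta^k$ and $\sigma(\theta)=|\theta|^s$, and apply Lemma~\ref{lem:jeulin}.

\smallskip\noindent{\it Case 2: $s>1$ and $S_0=\infty$.} Take $h(\theta)=\frac\kappa2\theta^2$ without noise, $\theta^0=1$, and $\sigma(\theta)=\theta$. Then $\varepsilon_k=P_{0,k}$ and $\sum_k\alpha_k\varepsilon_k=S_0=\infty$.

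\smallskip\noindent{\it Case 3: $s>1$, $S_0<\infty$, and {\rm(C2)} fails.} Take $X=[-1,1]$, $f_1(x,\theta)=\theta x$ and $\theta^k=\vartheta^k$. By \eqref{eq:gauss},
\[
Y_K:=\sum_{\ell<K}\alpha_\ell\vartheta^\ell
=\vartheta^0\sum_{\ell<K}\alpha_\ell P_{0,\ell}-\sum_{k<K}\Big(\gamma_k\sum_{k<\ell<K}\alpha_\ell P_{k+1,\ell}\Big)\chi_k .
\]
As $K\to\infty$, the coefficient of $\vartheta^0$ increases to $S_0<\infty$, and that of $-\chi_k$ increases to $\mu_k<\infty$. So $Y_K$ is a centered Gaussian variable whose variance tends to infinity. It follows that $\Prob(\sup_KY_K>M)\ge\frac12$ for every $M$, and hence $\Prob(\sup_KY_K=\infty)\ge\frac12$. This is a tail event, since each individual coefficient is bounded in $K$. By Kolmogorov's zero--one law and symmetry, $\{Y_K\}$ is almost surely unbounded both above and below.

If $x^k>-1$ for all large $k$, then $x^{k+1}\le x^k-\alpha_k\vartheta^k$ for all large $k$, and $Y_K$ would be bounded above. Thus $x^k=-1$ infinitely often. Likewise, $x^k=1$ infinitely often.

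\smallskip\noindent{\it Case 4: $s>1$, $S_0<\infty$, and {\rm(C3)} fails.} Let $\psi(t)=(\min\{\max\{t,0\},1\})^s$, which is nondecreasing and Lipschitz, and let $\Psi$ be a primitive of $\psi$. On $\R^2$, take
\[
g(\theta,\chi)=\tfrac\kappa2\|\theta\|^2+\Psi(-\theta_{[1]})+\Psi(\theta_{[2]})+\chi\,(\theta_{[1]}+\theta_{[2]}),\qquad
\sigma(\theta)=\theta_{[1]}-\theta_{[2]},
\]
and $\theta^0=(\vartheta^0,\vartheta^0)$. Assumptions~\ref{as:h} and~\ref{as:reg}(c) hold, with $H=\kappa I$. The learning iteration is
\[
\theta_{[1]}^{k+1}=q_k\theta_{[1]}^k+\gamma_k\psi(-\theta_{[1]}^k)-\gamma_k\chi_k,\qquad
\theta_{[2]}^{k+1}=q_k\theta_{[2]}^k-\gamma_k\psi(\theta_{[2]}^k)-\gamma_k\chi_k .
\]
By induction, $\theta_{[2]}^k\le\vartheta^k\le\theta_{[1]}^k$, so $\varepsilon_k\ge0$. Put $\zeta_k=\psi(-\theta_{[1]}^k)+\psi(\theta_{[2]}^k)\in[0,2]$. Then $\varepsilon_0=0$ and $\varepsilon_{k+1}=q_k\varepsilon_k+\gamma_k\zeta_k$. Exchanging the order of summation gives
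\begin{equation}\label{eq:swap}
\sum_k\alpha_k\varepsilon_k=\sum_k\mu_k\zeta_k .
\end{equation}
We apply the convexity inequality $(a+b)^s\le t^{1-s}a^s+(1-t)^{1-s}b^s$ with $t=\sqrt{q_k}$. Since $1-t\ge\kappa\gamma_k/2$ and $\zeta_k\le2$, we get
\[
\varepsilon_{k+1}^s\le q_k^{(1+s)/2}\varepsilon_k^s+C\gamma_k\zeta_k\le(q_k-c\gamma_k)\varepsilon_k^s+C\gamma_k\zeta_k,\qquad c=\frac{(s-1)\kappa}{4}>0 .
\]
The second inequality uses $q_k^{(s-1)/2}\le1-(s-1)\kappa\gamma_k/2$ and $q_k\ge\frac12$. Multiplying by $S_{k+1}$ and using \eqref{eq:S},
\[
S_{k+1}\varepsilon_{k+1}^s\le S_k\varepsilon_k^s-c\mu_k\varepsilon_k^s+C\mu_k\zeta_k .
\]
Consider a sample path on which $\theta^k\to0$ and \eqref{eq:swap} is finite. The last inequality gives $\sum_k\mu_k\varepsilon_k^s<\infty$. From $\vartheta^k\le\theta^k_{[2]}+\varepsilon_k$ and $-\vartheta^k\le-\theta^k_{[1]}+\varepsilon_k$, we get $|\vartheta^k|\le\zeta_k^{1/s}+\varepsilon_k$ once $\|\theta^k\|\le1$. Hence $\sum_k\mu_k|\vartheta^k|^s<\infty$ on this path. As (C3) fails, Lemma~\ref{lem:jeulin} shows that such paths form a null set. So \eqref{eq:swap} is almost surely infinite.
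\end{proof}

\noindent{\bf Special cases:} Three consequences clarify the role of the assumptions.

\smallskip\noindent(i) {\bf Lipschitz dependence.} For $s=1$, the example in Case~1 satisfies all the assumptions that~\cite{KNS} makes on the problem. Hence $\sum_k\alpha_kr_k<\infty$ is also the exact replacement for \eqref{eq:old} within the problem class of that paper. By Lemma~\ref{lem:steps}(a), Proposition~\ref{prop:x} contains \cite[Proposition~2]{KNS}.

\smallskip\noindent(ii) {\bf Smooth dependence.} For $s=2$ and $\{\gamma_k\}$ as in Lemma~\ref{lem:steps}(c), every positive nonsummable, square-summable sequence $\{\alpha_k\}$ gives convergence. This includes sequences violating $\Cond(1)$, for which $\sum_k\alpha_k\|\be^k\|$ can be almost surely infinite by Lemma~\ref{lem:jeulin}.

\smallskip\noindent(iii) {\bf A parameter on the boundary.} The interior requirement in Assumption~\ref{as:reg}(c) cannot be dropped. Take $\Theta=[0,\infty)^2$, $g(\theta,\chi)=\frac\kappa2\|\theta\|^2+\chi(\theta_{[1]}-\theta_{[2]})$ and $\theta^0=(|\vartheta^0|,|\vartheta^0|)$. Use the objective \eqref{eq:lin} with $\sigma(\theta)=\theta_{[1]}+\theta_{[2]}$. By induction, $\theta_{[1]}^k\ge\max\{\vartheta^k,0\}$ and $\theta_{[2]}^k\ge\max\{-\vartheta^k,0\}$, so $\sigma(\theta^k)\ge|\vartheta^k|$. If $\Cond(1)$ fails, Lemmas~\ref{lem:jeulin} and~\ref{lem:zigzag} give a set $X$ on which the decisions almost surely have no limit. Thus, when $\theta^*$ may lie on the boundary, $\Cond(1)$ is the exact condition even for quadratic $f_i$ and $h$.

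\smallskip\noindent{\bf Rate of convergence:} Let $\Gamma_K=\sum_{k<K}\alpha_k$ and $\tilde x_i^K=\Gamma_K^{-1}\sum_{k<K}\alpha_kx_i^k$. Under the hypotheses of Proposition~\ref{prop:x}, almost surely
\[
\dist(\tilde x_i^K,X)+|f(\tilde x_i^K)-f^*|=O(1/\Gamma_K),
\]
with a path-dependent constant. To see this, let $\tilde z^K\in X$ be the corresponding average of the $z^k$. By \eqref{eq:close}, \eqref{eq:sums} and the Cauchy--Schwarz inequality, $\Gamma_K\|\tilde x_i^K-\tilde z^K\|\le(1+\Lambda)\sum_k\alpha_kc_k<\infty$. By convexity and \eqref{eq:sums}, $\Gamma_K(f(\tilde z^K)-f^*)$ is nonnegative and bounded. The Lipschitz continuity of $f$ on $\bar X$ finishes the argument.

For $s=2$, the choice $\alpha_k=1/(\sqrt{k+2}\,\log(k+2))$ gives the almost sure rate $O(\log K/\sqrt K)$ for every learning stepsize covered by Lemma~\ref{lem:steps}(c). This holds even though the root mean square learning error may decay only slightly faster than $K^{-1/4}$.

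\section{Concluding Remarks}\label{sec:concl}
Among nonsummable, square-summable stepsizes, condition $\Cond(s)$ describes exactly when simultaneous learning and distributed optimization is guaranteed to converge to one optimal decision. Learning need not run on the faster time scale. With the usual learning stepsizes, the restriction weakens as the regularity in the parameter increases, and it disappears at order two.

The necessity statement concerns a class of problems, and a particular problem may converge under weaker conditions. It also concerns convergence to a point: our counterexamples have several solutions and do not rule out convergence of the distance to $X^*$. Like~\cite{KNS}, we have assumed compact constraint sets and a strongly convex learning problem available to every agent. We have not determined the exact conditions without these assumptions.

\end{document}
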